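# ON THE STEINER 2-EDGE CONNECTED SUBGRAPH POLYTOPE WITH THREE TERMINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Steiner 2-edge connected subgraph polytope when the graph is arbitrary and there are exactly three terminals. This is the first case in which the trivial and the Steiner cut inequalities do not suffice. We give a complete description of the polytope using additional variables. It combines the Steiner cut inequalities, parity inequalities with one or three distinguished edges, and a flow system for each pair of Steiner nodes. This yields an explicit extended formulation of size $O(|E|^4)$, and hence deterministic polynomial time optimization and separation for three terminals. We also show that, in the original variables, the coefficients of the facets are unbounded, even for three terminals in a planar graph.

**Keywords.** Polytope, Steiner 2-edge connected graph, extended formulation, parity inequality.

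**Mathematics Subject Classification.** 05C40, 90C27, 90C57.

## 1. INTRODUCTION

A communication network is usually required to keep its important sites connected after the loss of any one link. These sites may be few, while the network around them is large and has no special structure. This paper deals with the polyhedral side of that situation.

Let $G=(V,E)$ be a graph, $\omega\in\mathbb R^E$ a weight vector and $S\subseteq V$ a set of *terminals*. The other nodes are *Steiner nodes*. An edge set is a *solution* if it contains two edge-disjoint paths between any two terminals. The *Steiner 2-edge connected subgraph problem* (STECSP) asks for a solution of minimum weight. It is NP-hard in general; see [10] for a survey.

For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$. The incidence vectors of the solutions are the integer points satisfying the *Steiner cut inequalities* and the *trivial inequalities*
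$$x(\delta(W))\ge 2\qquad \forall\, W\subseteq V,\ \emptyset\ne W\cap S\ne S,\tag{1.1}$$
$$0\le x(e)\le 1\qquad\forall\, e\in E.\tag{1.2}$$
Their convex hull is denoted by $\mathrm{STECSP}(G,S)$.

Complete descriptions of this polytope have been obtained by restricting the graph. Baïou and Mahjoub [1] prove that (1.1) and (1.2) suffice on series-parallel graphs. Barahona and Mahjoub [6] treat Halin graphs when $S=V$. Mahjoub and Pesneau [11] introduce the generalized Steiner $F$-partition inequalities, whose coefficients are 0, 1 and 2. They use them to describe the polytope on wheels and on certain graphs that decompose by 3-edge cutsets.

Here we restrict the number of terminals instead. If $|S|=2$, then (1.1) and (1.2) suffice in every graph, by the integrality of network flows. On the other hand, the example that motivates the new inequalities of [11] has only three terminals. We therefore ask what the polytope is for three terminals in an arbitrary graph. We show that it is the projection of an explicit system of size $O(|E|^4)$. We also show that no family of inequalities with bounded integer coefficients describes it in the original variables. We know of no earlier complete description for three terminals in general graphs.

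The closest polyhedral work concerns edge-disjoint paths between terminals. Burlet and Karzanov [7] describe the dominant of the $(T,d)$-joins by cut and parity inequalities, and Hirai and Pap [9] study a weighted generalization of the underlying packing problem. A closed trail through three terminals is such a join. Thus the version of Theorem 3.1 below with *all* parity inequalities is essentially contained in [7]. Two things are new here. First, the parity inequalities with at most three distinguished edges are enough, which is what makes the formulation compact. Second, we handle the solutions that contain no closed trail through the terminals. Our proofs do not rely on [7,9].

For a fixed number of terminals, Bansal *et al.* [4] give a randomized polynomial algorithm for the unweighted STECSP and a randomized approximation scheme for the weighted one. Ball *et al.* [3] study directed Steiner trees with a root and two terminals, where, as here, one takes a union of flow polyhedra over the possible branch nodes. Conforti and Kaibel [8] prove that the facet coefficients of Steiner cut dominants are bounded by a function of the number of terminals. Theorem 5.1 shows that the analogous statement fails for $\mathrm{STECSP}(G,S)$.

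Section 2 introduces two systems of inequalities and states the description. Sections 3 and 4 prove that each system defines a subset of $\mathrm{STECSP}(G,S)$. Section 5 concerns facets, Section 6 gives the extended formulation, and Section 7 contains some final remarks.

We end this section with some conventions. Graphs are connected and loopless, and may have parallel edges. Unless stated otherwise, $S=\{s_1,s_2,s_3\}$. A *trail* is a walk that repeats no edge. Paths and trails are identified with their edge sets, and $x(H)=\sum_{e\in H}x(e)$. The minimum weight of a solution is denoted by $\mathrm{opt}(\omega)$. We use standard facts on flows and interval matrices, for which see [13].

## 2. PARITY INEQUALITIES AND THETA SYSTEMS

### 2.1. Two types of solutions

Given distinct Steiner nodes $u,v$, a *$uv$-theta* is a union of three edge-disjoint trails from $u$ to $v$, the $i$th of which passes through $s_i$.

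**Lemma 2.1.** *Every solution contains a closed trail through $S$ or a $uv$-theta for some $u,v$.*

*Proof.* Take two edge-disjoint paths $P_1,P_2$ of the solution between $s_1$ and $s_2$. If $s_3$ lies on one of them, we are done. Otherwise take two edge-disjoint paths from $s_3$ to $s_1$, and stop them at their first nodes $u,v$ on $P_1\cup P_2$. They form a trail $J$ from $u$ to $v$ through $s_3$.

If some $P_j$ contains both $u$ and $v$, replacing its subpath between them by $J$ gives a closed trail through $S$. If not, $u$ and $v$ are distinct Steiner nodes. They split $P_1\cup P_2$ into a trail through $s_1$ and a trail through $s_2$, which form a $uv$-theta with $J$. □

### 2.2. The description

Let $Q_0$ be the set of vectors $y\in\mathbb R^E$ that satisfy (1.1), (1.2) and the *parity inequalities*
$$y(F)-y(\delta(W)\setminus F)\le |F|-1\qquad\forall\, W\subseteq V,\ F\subseteq\delta(W),\ |F|\in\{1,3\}.\tag{2.1}$$
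These are among the classical inequalities for Eulerian subgraphs [5]. A closed trail meets every cut in an even number of edges, so $Q_0$ contains the incidence vector of every closed trail through $S$. Inequalities (2.1) are in general not valid for $\mathrm{STECSP}(G,S)$, and will be imposed on an auxiliary vector.

To illustrate them, consider the example of [11]. It is a wheel with rim nodes $u_1,\dots,u_4$, rim edges $e_i=u_iu_{i+1}$, spokes $f_i$ and $S=\{u_1,u_2,u_3\}$. The cut inequalities of the three terminals, together with the parity inequality $y(f_1)+y(f_2)+y(f_3)-y(f_4)\le2$, give
$$2y(e_1)+2y(e_2)+y(e_3)+y(e_4)+y(f_4)\ge4.$$
This is the generalized Steiner $F$-partition inequality found there.

For distinct Steiner nodes $u,v$, let $Q_{uv}$ be the set of vectors $y\in\mathbb R^E$ for which there are $z^1,z^2,z^3\in\mathbb R^E_+$ with
$$y=z^1+z^2+z^3\le\mathbf 1,\qquad z^i(\delta(W))\ge|\{u,v\}\setminus W|\quad\forall\, W\ni s_i,\ i=1,2,3.\tag{2.2}$$
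It contains the incidence vector of every $uv$-theta. Our main result is the following.

**Theorem 2.1.** *Let $G$ be any graph and $|S|=3$. Then*
$$\mathrm{STECSP}(G,S)=\Big\{x\in\mathbb R^E\ \Big|\ y\le x\le\mathbf 1\ \text{ for some } y\in\operatorname{conv}\Big(Q_0\cup\bigcup_{u,v}Q_{uv}\Big)\Big\}.$$

Lemma 2.1 gives the inclusion from left to right. Supersets of solutions are solutions, so for the converse it suffices to show that $Q_0$ and each $Q_{uv}$ are contained in $\mathrm{STECSP}(G,S)$. These are Theorems 3.1 and 4.1. Both proofs use the next observation.

**Lemma 2.2.** *Let $y$ belong to $Q_0$ or to some $Q_{uv}$. Then $E$ is a solution. If $\omega y\ge\mathrm{opt}(\omega)$ for every strictly positive $\omega$, then $y\in\mathrm{STECSP}(G,S)$.*

*Proof.* The points of $Q_{uv}$ satisfy (1.1). Indeed, if a Steiner cut separates $u$ from $v$, each $z^i$ contributes at least 1. Otherwise a terminal on the side opposite to $u$ and $v$ contributes at least 2. So in all cases $y$ satisfies (1.1) and (1.2), and $E$ is a solution.

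By continuity, the hypothesis holds for all $\omega\ge0$. Hence $y\in\mathrm{STECSP}(G,S)+\mathbb R^E_+$. As $y\le\mathbf 1$ and supersets of solutions are solutions, the lemma follows. □

## 3. THE POLYTOPE $Q_0$

**Theorem 3.1.** *If $|S|=3$, then $Q_0\subseteq\mathrm{STECSP}(G,S)$.*

The proof is completed in Section 3.3. Throughout this section we fix $y\in Q_0$ and a strictly positive $\omega$. Let $Z$ be a minimum weight union of two edge-disjoint paths from $s_1$ to $s_2$, both oriented towards $s_2$. Put
$$r=\tfrac12\big(\mathrm{opt}(\omega)-\omega(Z)\big)\ge0 .$$
We shall derive $\omega y\ge\omega(Z)+2r$ from the inequalities defining $Q_0$.

We first join $s_3$ to every other node by two new edges of very large weight, on which $y$ is zero. This changes neither $Z$ nor $\mathrm{opt}(\omega)$, and $y$ remains in $Q_0$. The graph $G^\circ=(V,E\setminus Z)$ is now 2-edge connected.

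### 3.1. The residual digraph

Let $R$ be the following digraph on $V$. Each edge $e$ of $G^\circ$ gives two opposite arcs of length $\omega(e)$. Each edge $e$ of $Z$ gives one arc, opposite to its orientation, of length $-\omega(e)$. By the minimality of $Z$, no closed walk of $R$ has negative length.

**Lemma 3.1.** *Let $C$ be a closed walk of $R$ that contains $s_3$, meets $V(Z)$ and uses no edge of $G$ twice. Then $C$ has length at least $2r$.*

*Proof.* If $s_3\in V(Z)$, then $r=0$. So suppose $s_3\notin V(Z)$. Let $H$ be the symmetric difference of $Z$ and $C$. The length of $C$ is $\omega(H)-\omega(Z)$, so we must show that $\omega(H)\ge\mathrm{opt}(\omega)$.

All degrees in $H$ are even, so its components are 2-edge connected. Moreover $H$ carries a 0–1 flow of value 2 from $s_1$ to $s_2$. These nodes therefore lie in one component $H_0$, and $\omega(H_0)\ge\omega(Z)$. If $s_3$ lies in $H_0$, then $H$ is a solution. Otherwise let $H_1$ be the component of $s_3$. Following $C$ from $s_3$ to its first node in $V(Z)$, we see that $H_1$ meets $V(Z)$. Hence $Z\cup H_1$ is a solution, of weight at most $\omega(H_0)+\omega(H_1)$. □

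### 3.2. Structural properties

Let $h(v)$ be the distance from $s_3$ to $v$ in $G^\circ$. Fix a shortest path tree $B$ of $G^\circ$ rooted at $s_3$, and let $P_v$ be its path from $s_3$ to $v$. For $p,q\in V$, possibly equal, let $\mu(p,q)$ be the minimum weight of two edge-disjoint paths of $G^\circ$ from $s_3$, one to $p$ and one to $q$. Put
$$d(v)=\tfrac12\mu(v,v)-h(v).$$
Let $d(p,q)$ be the minimum of $d(v)$ over the nodes of the path of $B$ between $p$ and $q$. Note that $d\ge0$ and $d(s_3)=0$.

The next lemma expresses the structure behind the algorithm of Suurballe and Tarjan [14]. We include a proof.

**Lemma 3.2.**

1. *$\mu(p,q)\le h(p)+h(q)+2d(p,q)$ for all $p,q\in V$.*
2. *If an edge $e=uv$ of $G^\circ$ is not the last edge of $P_v$, then $2d(v)-2d(u,v)\le\omega(e)+h(u)-h(v)$.*

*Proof.* Let $\sigma(p,q)=\mu(p,q)-h(p)-h(q)$, which is symmetric. Replace each edge $e=uv$ of $G^\circ$ by two arcs, giving $(u,v)$ the length $\omega(e)+h(u)-h(v)$. Let $D_p$ be obtained by deleting the forward arcs of $P_p$ and giving its backward arcs length 0. By the shortest augmenting path method, $\sigma(p,q)$ is the distance from $s_3$ to $q$ in $D_p$.

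(1) Let $v$ be on the path of $B$ between $p$ and $q$. By symmetry, assume that it lies between $p$ and the last common node of $P_p$ and $P_q$. The tree path from $v$ to $p$ has length 0 in $D_q$, so $\sigma(q,p)\le\sigma(q,v)$. In $D_v$ every node is at distance 0 from $v$, so $\sigma(v,q)\le\sigma(v,v)=2d(v)$.

(2) The arc $(u,v)$ is unchanged in $D_v$. Hence $\sigma(v,v)\le\sigma(v,u)+\omega(e)+h(u)-h(v)$, and (1) applies. □

For $t\ge0$, a *cluster of level $t$* is the node set $X$ of a component of the subforest of $B$ induced by $\{v\mid d(v)>t\}$. It does not contain $s_3$. Let $a_X$ be its node closest to $s_3$, and let $e_X\in\delta(X)$ be the last edge of $P_{a_X}$.

Call $X$ *active at level $t$* if it is a cluster of level $t$ and $h(a_X)+t<r$. In that case, at each lower level, the cluster containing $X$ is active too. Let $\beta_X$ be the measure of the set of levels at which $X$ is active. The family $\mathcal X=\{X\mid\beta_X>0\}$ is laminar. Define
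$$\beta(p,q)=\sum_{X\ni p,q}\beta_X,\qquad \beta(p)=\beta(p,p),\qquad \Delta(p,q)=\beta(p)+\beta(q)-2\beta(p,q).$$
Thus $\beta(p,q)\le d(p,q)$. Also $\Delta(p,q)$ is the total weight of the sets of $\mathcal X$ separating $p$ from $q$, so $\Delta$ satisfies the triangle inequality. Next let
$$\theta(v)=h(v)+\beta(v)-r,\qquad M=\{v\mid\theta(v)\le0\},\qquad\lambda(v)=\max\{-\theta(v),0\}.$$
We have $s_3\in M$ and $\lambda(s_3)=r$. Finally, for an edge $e=uv$ of $G^\circ$, let
$$\eta(e)=\sum_{X:\,e_X=e}\beta_X,\qquad \ell(e)=\omega(e)-\Delta(u,v)+2\eta(e).$$

**Lemma 3.3.**

1. *$\ell(e)\ge|\theta(u)-\theta(v)|$ for every edge $e=uv$ of $G^\circ$.*
2. *For $X\in\mathcal X$, both ends of $e_X$ are in $M$.*
3. *Let $p,q\in M$. Unless $p=q$ and $\theta(p)=0$, the induced graph $G^\circ[M]$ contains edge-disjoint paths from $s_3$ to $p$ and to $q$ of total weight at most $2r-\lambda(p)-\lambda(q)-\Delta(p,q)$.*

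*Proof.* (1) We have
$$\ell(e)-\theta(v)+\theta(u)=\omega(e)+h(u)-h(v)-2\big(\beta(v)-\beta(u,v)\big)+2\eta(e).$$
If $e$ is the last edge of $P_v$, the clusters containing $v$ but not $u$ are exactly those with $e_X=e$. The right-hand side is then 0. Otherwise it is nonnegative by Lemma 3.2 (2), since such clusters occur only at levels in $[d(u,v),d(v))$. Exchanging $u$ and $v$ gives (1).

(2) Fix a level at which $X$ is active. Any cluster of that level or a higher one that contains $a_X$ has $a_X$ as its closest node to $s_3$. So $a_X$ lies in active clusters only at levels below $r-h(a_X)$, and $\theta(a_X)\le0$. If $u$ is the other end of $e_X$, the proof of (1) gives $\theta(a_X)-\theta(u)=\ell(e_X)\ge0$.

(3) Suppose first that $\beta(p,q)<d(p,q)$. At levels slightly above $\beta(p,q)$, the nodes $p$ and $q$ lie in one cluster $X$, which is not active. Hence
$$r\le h(a_X)+\beta(p,q)\le h(p)+\beta(p)\le r .$$
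Since $a_X$ is on $P_p$ and $\omega$ is strictly positive, $p=a_X$ and $\theta(p)=0$. Similarly $q=a_X$. This is the excluded case.

So $\beta(p,q)=d(p,q)$. Take two paths attaining $\mu(p,q)$. By Lemma 3.2 (1), their weight is at most $2r+\theta(p)+\theta(q)-\Delta(p,q)$, which is the stated bound. It remains to show that they stay in $M$.

A set $X\in\mathcal X$ contributes $+\beta_X$ to $\ell-\omega$ on $e_X$, and $-\beta_X$ on the other edges of $\delta(X)$. Its contribution over the two paths is thus at most $\beta_X$. It is at most 0 if $X$ does not separate $p$ from $q$, because the paths then use an even number of edges of $\delta(X)$. So their total $\ell$-length is at most
$$2r+\theta(p)+\theta(q)=\big(\theta(p)-\theta(s_3)\big)+\big(\theta(q)-\theta(s_3)\big).$$
By (1), $\theta$ is nondecreasing along both paths, and they stay in $M$. □

Let $R'$ be obtained from $R$ by deleting the arcs of the edges of $G^\circ[M]$. Give each remaining arc $a=(u,v)$ the length $\rho(a)$ obtained by subtracting $\lambda(u)+\lambda(v)$ from its length in $R$.

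**Lemma 3.4.** *We have $\lambda=0$ on $V(Z)$. Every walk of $R'$ from $p\in M$ to $q\in M$ has $\rho$-length at least $\Delta(p,q)$, and $R'$ has no closed walk of negative $\rho$-length.*

*Proof.* Let $p,q\in M$. Let $P$ be a walk of $R'$ from $p$ to $q$ that meets $V(Z)$ and uses no edge twice. We claim that
$$\text{the length of $P$ in $R$ is at least }\lambda(p)+\lambda(q)+\Delta(p,q).\tag{3.1}$$
If $p=q$ and $\theta(p)=0$, this holds because $P$ is closed. Otherwise close $P$ with the two paths of Lemma 3.3 (3), which share no edge with it, and apply Lemma 3.1. Taking for $P$ a single node of $M\cap V(Z)$ shows that $\lambda=0$ on $V(Z)$.

A closed walk that avoids $M$ has the same length in $R$ and $R'$, so this length is nonnegative. By this and the triangle inequality, it remains only to consider a nontrivial walk $P$ from $p\in M$ to $q\in M$ whose inner nodes are distinct and outside $M$. Its $\rho$-length is its length in $R$ minus $\lambda(p)+\lambda(q)$.

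If $P$ uses an edge of $Z$, it repeats no edge and (3.1) applies. Otherwise $P$ has an inner node, at which $\theta>0$. By Lemma 3.3 (2), $\eta$ vanishes on $P$. Lemma 3.3 (1) then gives
$$\omega(P)-\Delta(p,q)\ge\ell(P)\ge\lambda(p)+\lambda(q),$$
where edges are counted with multiplicity. □

### 3.3. Proof of Theorem 3.1

We now modify the clusters outside $M$ so that they give parity inequalities. Consider numbers $\alpha_{X,Y}\ge0$, indexed by the $X\in\mathcal X$ and $Y\subseteq V$ with $Y\cap M=X\cap M$, and a function $\pi:V\to\mathbb R$. Let $n(e)$ be the sum of the $\alpha_{X,Y}$ with $e\in\delta(Y)$. We call $(\alpha,\pi)$ a *certificate* if $\sum_Y\alpha_{X,Y}=\beta_X$ for all $X$, $\pi=0$ on $M$, and
$$\rho(a)\ge\pi(v)-\pi(u)+n(e)\quad\text{for every arc $a=(u,v)$ of $R'$, with underlying edge $e$.}\tag{3.2}$$

**Claim 3.1.** *A certificate exists.*

*Proof.* The argument is a directed variant of the extension of Lipschitz maps into trees. Represent $\mathcal X$ by a metric tree $T$ with root $o$, having a segment of length $\beta_X$ for each $X$, smaller sets lying farther from $o$. For $p\in M$, let $T_p$ be the path from $o$ formed by the segments of the sets containing $p$. Then $T_p\cap T_q$ has length $\beta(p,q)$.

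Write $\operatorname{dist}$ for distance in $R'$, and put
$$f(v)=\min_{p\in M}\big(\operatorname{dist}(p,v)-\beta(p)\big),\qquad g(v)=\min_{q\in M}\big(\operatorname{dist}(v,q)-\beta(q)\big).$$
These values are finite, since each node outside $M$ is joined to $s_3$ in both directions. Let $p_v$ and $q_v$ attain the minima. Put $\pi=(f-g)/2$ and $b=-(f+g)/2$.

By Lemma 3.4, $b(v)\le\beta(p_v,q_v)$. We may thus define $\tau(v)$ as the point of $T_{p_v}\cap T_{q_v}$ at distance $\max\{b(v),0\}$ from $o$. If $v\in M$, Lemma 3.4 and $\Delta(p,v)\ge\beta(p)-\beta(v)$ allow us to take $p_v=q_v=v$. Then $\pi(v)=0$, and $\tau(v)$ is the end of $T_v$.

Let $a=(u,v)$ be an arc. We show that $\rho(a)-\pi(v)+\pi(u)$ is at least the distance between $\tau(u)$ and $\tau(v)$ in $T$. From $\rho(a)\ge f(v)-f(u)$ and $\rho(a)\ge g(u)-g(v)$ we get
$$\rho(a)-\pi(v)+\pi(u)\ge|b(u)-b(v)|.$$
This suffices if $\tau(u)$ and $\tau(v)$ lie on a common path from $o$. Otherwise the paths from $o$ to these points part at distance $\beta(p_u,q_v)$ from $o$. The points are then at distance $b(u)+b(v)-2\beta(p_u,q_v)$ from each other. Lemma 3.4 gives $f(u)+\rho(a)+g(v)\ge-2\beta(p_u,q_v)$, which is the required inequality.

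For an inner point $\xi$ of the segment of $X$, let $Y_\xi$ be the set of nodes $v$ such that $\xi$ lies between $o$ and $\tau(v)$. Then $Y_\xi\cap M=X\cap M$. Let $\alpha_{X,Y}$ be the measure of the set of such $\xi$ with $Y_\xi=Y$. Now $n(uv)$ is the distance between $\tau(u)$ and $\tau(v)$, and (3.2) follows. □

Choose a certificate minimizing $n(Z)$. One exists, since this is a feasible linear program with a nonnegative objective. By (3.2), $\pi$ is strictly increasing along both paths of $Z$.

**Claim 3.2.** *If $\alpha_{X,Y}>0$, then $|Z\cap\delta(Y)|\le2$.*

*Proof.* Call an edge of $Z\cap\delta(Y)$ *upper* if $\pi>0$ at its head, and *lower* if $\pi<0$ at its tail. Each edge is of at least one kind. We show that there is at most one upper edge. Reversing all arcs and negating $\pi$ gives the same bound for lower edges.

Suppose there are at least two upper edges. Let $z$ be one whose tail has the least value of $\pi$, and let $z'$ be another. Let $t$ be the larger of that value and 0, and let $W=\{v\mid\pi(v)>t\}$. Then $W\cap M=\emptyset$, $z\in\delta(W)$, the head of $z'$ is in $W$, and $|Z\cap\delta(W)|\le2$.

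We can choose $U\in\{Y,V\setminus Y\}$ so that

* (a) every edge of $Z\cap\delta(W)$ has an end in $U$, and
* (b) the end of $z'$ that is not in $U$ lies in $W$.

Indeed, if $z'\in\delta(W)$, then $Z\cap\delta(W)=\{z,z'\}$. Both choices then satisfy (a), and one satisfies (b). If both ends of $z'$ are in $W$, both choices satisfy (b). One satisfies (a), since $Z\cap\delta(W)$ has at most one edge besides $z$.

Let $A=W\setminus U$ and $O=V\setminus(U\cup W)$. Let $Y'=Y\cup W$ if $U=Y$, and $Y'=Y\setminus W$ otherwise. In both cases $Y'\cap M=Y\cap M$ and $\delta(Y')=\delta(U\cup A)$. Move a small amount $\varepsilon>0$ from $\alpha_{X,Y}$ to $\alpha_{X,Y'}$, and decrease $\pi$ by $\varepsilon$ on $A$. The right-hand side of (3.2) decreases by $2\varepsilon$ on arcs from $U$ to $A$. It increases by $2\varepsilon$ on arcs from $A$ to $O$, and is unchanged on all other arcs.

Let $(u,v)$ be an arc from $A$ to $O$. By (a), its edge is not in $Z$, so the opposite arc is in $R'$ and has the same length. Inequality (3.2) for that opposite arc shows that $(u,v)$ had slack at least $2(\pi(u)-\pi(v))>0$. Hence we still have a certificate when $\varepsilon$ is small. By (a), $n$ has not increased on any edge of $Z$. By (b), it has decreased on $z'$. This contradicts the choice of the certificate. □

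Let $\alpha_{X,Y}>0$. All degrees in $Z$ are even, so $|Z\cap\delta(Y)|\in\{0,2\}$. Moreover $e_X\in\delta(Y)\setminus Z$ by Lemma 3.3 (2). Thus (2.1) applies to the set $Y$ with $F=(Z\cap\delta(Y))\cup\{e_X\}$. Summing these inequalities with the multipliers $\alpha_{X,Y}$ gives
$$\sum_{e\in Z}n(e)y(e)+\sum_{e\notin Z}\big(2\eta(e)-n(e)\big)y(e)\le n(Z).\tag{3.3}$$

For $e=uv$, let $c(e)=|\pi(u)-\pi(v)|+|\lambda(u)-\lambda(v)|$. The sets $\{\pi>t\}$ with $\pi(s_1)\le t<\pi(s_2)$ define Steiner cuts. So do the sets $\{\lambda>t\}$ with $0\le t<r$, which contain $s_3$ but not $s_1$. Integrating (1.1) over these sets gives
$$cy\ge2\big(\pi(s_2)-\pi(s_1)\big)+2r=c(Z)+2r.\tag{3.4}$$

For $e\notin Z$ we have $\omega(e)+2\eta(e)-n(e)\ge c(e)$. If both ends of $e=uv$ are in $M$, this is Lemma 3.3 (1), because $n(e)=\Delta(u,v)$. Otherwise it follows from (3.2) for the two arcs of $e$.

For $e\in Z$, (3.2) says that $\gamma(e)=c(e)-\omega(e)-n(e)$ is nonnegative. Using (3.3), $y\le\mathbf 1$ and (3.4), we obtain
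$$\omega y\ \ge\ cy-n(Z)-\gamma(Z)\ \ge\ \omega(Z)+2r=\mathrm{opt}(\omega).$$
The theorem follows from Lemma 2.2. □

## 4. THE POLYTOPES $Q_{uv}$

System (2.2) is a multicommodity flow system, and we do not claim that its points decompose into $uv$-thetas. They can, however, be rounded to solutions without loss.

**Theorem 4.1.** *If $|S|=3$ and $u,v$ are distinct Steiner nodes, then $Q_{uv}\subseteq\mathrm{STECSP}(G,S)$.*

### 4.1. Links

Fix $y=z^1+z^2+z^3\in Q_{uv}$ and a strictly positive $\omega$. Let $L$ be a shortest path from $u$ to $v$, with its nodes ordered from left to right.

A *link* is a trail in $E\setminus L$ whose ends are on $L$ and whose inner nodes are not. The ends may coincide, and a single node of $L$ counts as a link. The *span* $I(J)$ of a link $J$ is the subpath of $L$ between its ends. Its *excess* is $\operatorname{ex}(J)=\omega(J)-\omega(I(J))$, which is nonnegative. The excess of a family of links is the sum of their excesses.

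A family $\mathcal J$ is *admissible* if every terminal lies on one of its links and the union of its spans is connected. In that case let $H(\mathcal J)$ be the union of its links and spans. Each link forms a closed trail with its span, so $H(\mathcal J)$ is a solution. If $\kappa(e)$ denotes the number of spans containing $e$, then
$$\omega(H(\mathcal J))\le\operatorname{ex}(\mathcal J)+\sum_{e\in L}(1+\kappa(e))\,\omega(e).\tag{4.1}$$

By the integrality of flows, $z^i$ dominates a convex combination of incidence vectors of trails from $u$ to $v$ through $s_i$. Cut each such trail at its visits to $L$. This splits it into edges of $L$ and links. Label one link containing $s_i$ as an *$i$-ear*, using the one-node link $s_i$ if $s_i$ is on $L$. Label the other links as *plain*.

Every edge of $L$ belongs to the trail or to the span of one of its links. Hence the weight of the trail is at least $\omega(L)$ plus the excess of its links. Taking the three convex combinations, we get weights $w$ on labelled links such that the $i$-ears have total weight 1 for each $i$, and
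$$\sum_{J:\ e\in I(J)}w(J)\ge3-y(e)\ge2\quad\forall\, e\in L,\qquad\sum_Jw(J)\operatorname{ex}(J)\le\omega y-3\omega(L).\tag{4.2}$$
From now on only links of positive weight are considered.

**Lemma 4.1.** *The ears and their weights can be changed, keeping these properties, so that for each $i$ the spans of all $i$-ears contain a common node $m_i$.*

*Proof.* We may assume that $s_i$ is not on $L$. Orient the two halves of each $i$-ear away from $s_i$. Averaging gives a flow of value 2 from $s_i$ to $V(L)$, with at most 1 on each arc and no arc leaving $V(L)$. Choose $m_i$ so that at most one unit arrives strictly to its left and at most one strictly to its right.

Add two sinks. Join $m_i$ and the nodes to its left to the first, and $m_i$ and the nodes to its right to the second. The flow extends so that each sink receives one unit. It is then a convex combination of 0–1 flows with the same property. After opposite arcs are cancelled, each of these contains a link through $s_i$ whose ends are the nodes that feed the sinks. Take these links as the new $i$-ears.

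Their spans contain $m_i$, and their average $\omega$-weight is no larger than before. Let $e\in L$ lie to the left of $m_i$. The total weight of the new $i$-ears spanning $e$ equals the amount of flow arriving to the left of $e$. This is at least the weight of the old $i$-ears spanning $e$. The same holds on the right of $m_i$. So the average excess has not increased, and (4.2) is preserved. □

Number the terminals so that $m_1,m_2,m_3$ occur in this order on $L$, ties being allowed. Let $L_0$ be the subpath from $m_1$ to $m_3$.

**Lemma 4.2.** *There is a family of excess at most $\omega y-3\omega(L)$, consisting of one $i$-ear $J_i$ for each $i$ and a set $\mathcal P$ of plain links, whose spans cover $L_0$.*

*Proof.* By (4.2), $w/2$ is a fractional cover of the edges of $L_0$ by spans. Interval matrices are totally unimodular. So there is a random inclusionwise minimal cover that contains each link $J$ with probability at most $w(J)/2$.

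The spans of the 1-ears meet $L_0$ in initial subpaths, so a minimal cover has at most one 1-ear. Likewise it has at most one 3-ear. The expected number of 2-ears is at most $1/2$. With probability at least $3/4$ there is therefore at most one. Conditioned on this event, each $J$ appears with probability at most $w(J)$.

Whenever the cover has no $i$-ear, add an $i$-ear of least excess. Since the $i$-ears have total weight 1, the expected excess of the resulting $i$-ear is at most their $w$-average. The expected excess of the whole family is thus at most $\sum_Jw(J)\operatorname{ex}(J)$, and (4.2) completes the proof. □

### 4.2. Proof of Theorem 4.1

Take the family of Lemma 4.2. Call the components of $I(J_1)\cup I(J_2)\cup I(J_3)$ *blocks*. A *gap edge* is an edge of $L$ between two consecutive blocks. As $m_i$ lies on $I(J_i)$, all gap edges are in $L_0$. Delete plain links until $\mathcal P$ is a minimal cover of the gap edges. The family $\mathcal J=\{J_1,J_2,J_3\}\cup\mathcal P$ is admissible. By Lemmas 2.2 and 4.2, it suffices to prove
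$$\mathrm{opt}(\omega)\le\operatorname{ex}(\mathcal J)+3\omega(L).\tag{4.3}$$
If $\kappa\le2$ on $L$, this follows from (4.1). So suppose that some edge lies in at least three spans.

By minimality, each link of $\mathcal P$ has a *private* gap edge, which lies in no other span. Hence no edge is in three spans of $\mathcal P$. Moreover, two spans of $\mathcal P$ that each have an edge in a given block cannot have their private edges on the same side of that block. It follows that there is exactly one triple of links whose spans have a common edge, and it is as follows.

* **Case 1.** There is one block. The triple consists of the three ears.
* **Case 2.** There are two blocks. The triple consists of the two ears of one block and a plain link, whose private edge is on the side of the other block.
* **Case 3.** There are three blocks. The triple consists of the middle ear and two plain links, with private edges on opposite sides.

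Assign the three terminals to the links of the triple. An ear receives its own terminal. A plain link receives the terminal of the ear forming the block on the side of its private edge. On that side, its span reaches farther than the other two spans of the triple.

Let $K$ be the intersection of the three spans. Then $\kappa=3$ on $K$ and $\kappa\le2$ elsewhere. No link of $\mathcal J$ contains an inner node of $K$. Let $H'=H(\mathcal J)\setminus K$. If $H'$ is a solution, (4.3) follows from (4.1).

Suppose then that some Steiner cut $\delta(W)$ contains at most one edge of $H'$. The inner nodes of $K$ are Steiner nodes and are isolated in $H'$, so they may be moved to either side of the cut. As $H(\mathcal J)$ is a solution, the cut must separate the ends of $K$. Assume that the left end is in $W$.

Each link of the triple, together with the part of its span outside $K$, is a trail of $H'$ between the ends of $K$. Hence $H'\cap\delta(W)$ consists of one edge $e$, common to these three trails. This edge is not on $L$, since it would then be in $K$. So it lies on all three links. Each of them runs from its left end to $e$ inside $W$, and then on to its right end outside $W$.

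Every other link forms a closed trail of $H'$ with its span. It therefore lies inside $W$ if its span is to the left of $K$, and outside $W$ otherwise. In particular, a plain link of the triple has its assigned terminal in $W$ exactly when its private edge is on the left.

Since $\delta(W)$ is a Steiner cut, the triple contains a link $J$ whose terminal is in $W$ and a link $J'$ whose terminal is not. Let $J^*$ follow $J$ from its left end through $e$, and then follow $J'$ to its right end. Define $J^{**}$ in the same way with $J$ and $J'$ exchanged. Both are links, and
$$\operatorname{ex}(J^*)\le\operatorname{ex}(J^*)+\operatorname{ex}(J^{**})=\operatorname{ex}(J)+\operatorname{ex}(J').$$

Replace $J$ and $J'$ by $J^*$. We check that the new family is admissible. If $J$ or $J'$ is an ear, its terminal lies on $J^*$. The two remaining spans of the triple contain $K$. Suppose that some link outside the triple lies to the left of $K$. Then the triple has a plain link whose private edge is on the left. That link is not $J'$, so the leftmost end of the triple is retained. The same argument applies on the right. Thus the union of the spans is still connected.

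The new family has no larger excess, and has $\kappa\le2$ everywhere. So (4.1) gives (4.3). This proves Theorem 4.1, and with it Theorem 2.1. □

## 5. FACETS

The systems of Section 2 have only small coefficients. The next result shows that this property is lost in the original variables. In particular, the trivial, Steiner cut and generalized Steiner $F$-partition inequalities do not suffice for three terminals.

**Theorem 5.1.** *For every integer $N\ge2$ there is a planar graph $G$ with three terminals such that $\mathrm{STECSP}(G,S)$ is full dimensional and has a facet defining inequality with two nonzero coefficients in the ratio $N$.*

*Proof.* Let $\Gamma$ be the triangular grid on the nodes $p\in\mathbb Z_+^3$ with $p_1+p_2+p_3=N$. Two nodes are adjacent if they differ by moving one unit between two coordinates. Let $s_i$ be the corner with $p_i=N$. Obtain $G$ by adding an edge $f=s_1s_2$ and a node $w$ adjacent to the three corners. The graph is planar. It remains a solution after any one edge is deleted, so the polytope is full dimensional.

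Consider the face $\Phi$ on which $x=1$ on $\delta(w)$. It is the convex hull of the edge sets of $\Gamma+f$ that connect the corners, and is full dimensional in the remaining variables. We show that
$$x(E(\Gamma))+Nx(f)\ge2N\tag{5.1}$$
defines a facet of $\Phi$. This facet is then induced by a facet of $\mathrm{STECSP}(G,S)$ whose coefficients on $\Gamma+f$ are proportional to those of (5.1), which proves the theorem.

Take the coefficients of (5.1) as lengths in $\Gamma+f$. The distance from $p$ to $s_i$ is $N-p_i$, and these three distances sum to $2N$. A minimal connecting set consists of edge-disjoint paths from some node to the three corners, so (5.1) is valid. It follows that any three shortest paths from a node to the three corners are edge-disjoint, and their union satisfies (5.1) with equality.

Suppose that all these unions satisfy $ax=a_0$. Then all shortest paths from $p$ to $s_i$ have the same $a$-length $\varphi_i(p)$, and $\varphi_1+\varphi_2+\varphi_3=a_0$. If $q=p+(1,-1,0)$, then
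$$\varphi_1(p)-\varphi_1(q)=a(pq)=\varphi_2(q)-\varphi_2(p),$$
and hence $\varphi_3(p)=\varphi_3(q)$. If $pqo$ is a triangle of $\Gamma$, then $o_3=p_3\pm1$, and consequently $a(op)=a(oq)$. By symmetry, $a$ is constant on each triangle, and so on $E(\Gamma)$.

Finally, $f$ and the side of $\Gamma$ from $s_2$ to $s_1$ are both shortest paths. So $a(f)$ is $N$ times that constant. Thus $ax=a_0$ is a multiple of the equation given by (5.1). □

## 6. ALGORITHMIC ASPECTS

**Theorem 6.1.** *If $|S|=3$, then $\mathrm{STECSP}(G,S)$ is the projection of a linear system with $O(|E|^4)$ variables and constraints and with coefficients in $\{0,\pm1,\pm2\}$. The system can be constructed in polynomial time.*

*Proof.* We replace cut conditions by flows. This is a standard device [12], used for blossom inequalities in [16]. Inequalities (1.1) are expressed by two flows of value 2 from $s_1$, one to $s_2$ and one to $s_3$, each with capacities $y$.

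For (2.1), fix a set $F$ of one or three edges and an orientation of $F$ in which no node is both a head and a tail. Require a flow in $G-F$, with capacities $y$, from the tails to the heads, of value at least $y(F)-|F|+1$. By the max-flow min-cut theorem, this is equivalent to (2.1) for this $F$ and all $W$ containing the tails and none of the heads. So $Q_0$ is described by $O(|E|^3)$ flows, each of size $O(|E|)$.

Each of the $O(|V|^2)$ polytopes $Q_{uv}$ is described by three flows. Following Balas [2], give each of these bounded systems its own copy of the variables, and multiply its constant terms by a new nonnegative variable. Require the new variables to sum to 1. The sum $y$ of the copies then ranges over $\operatorname{conv}(Q_0\cup\bigcup Q_{uv})$. Add $y\le x\le\mathbf 1$ and apply Theorem 2.1. □

Linear programs with a constraint matrix of bounded integers can be solved in strongly polynomial time [15]. Separation over the projection of an explicit system is also a linear program. We thus have the following.

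**Corollary 6.1.** *If $|S|=3$, the STECSP with arbitrary rational weights can be solved in deterministic strongly polynomial time, and the separation problem for $\mathrm{STECSP}(G,S)$ can be solved in polynomial time.*

## 7. CONCLUDING REMARKS

We have described the Steiner 2-edge connected subgraph polytope for three terminals in every graph, as the projection of a system of polynomial size. We have also shown that its facets have unbounded coefficients.

The theta systems cannot be dropped. In $K_{2,3}$, with the three nodes of degree two as terminals, $Q_0$ is empty although $E$ is a solution. Nor can the parity inequalities with $|F|=3$ be dropped. In $K_4$, put $1/2$ on the triangle formed by the terminals and 1 on the other edges. This point satisfies all the other inequalities of $Q_0$, whereas every solution uses at least two edges of the triangle.

Theorem 3.1 does not extend to four terminals, even if all odd sets $F$ are allowed. Take a cycle $C$ on $v_0,\dots,v_7$ and, for $i=0,\dots,3$, a terminal adjacent to $v_i$ and $v_{i+4}$. Let $y$ be $1/2$ on $C$ and 1 elsewhere. Then $y$ satisfies (1.1). It is the average of the two Eulerian subgraphs obtained by deleting a perfect matching of $C$, so it satisfies every parity inequality. However, a solution needs an edge of $C$ at each $v_j$, and both of these Eulerian subgraphs are disconnected. Hence $x(C)\ge5$ is valid, while $y(C)=4$. Whether $\mathrm{STECSP}(G,S)$ has an extended formulation of polynomial size for every fixed number of terminals is left open.
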